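\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{conclusion}{Conclusion}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title[Gaussian approximation of residual processes]{The Koml\'os--Major--Tusn\'ady Rate for Residual Empirical Processes in Smooth Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When observations are transformed with an estimated parameter, their empirical process typically differs from its linear part by about $n^{-1/4}$. Gaussian approximations built on the linear part inherit this error. We construct a coupling with the rate $n^{-1/2}\log n$ and an exponential tail. The observations are independent but need not be identically distributed. We assume a parameter of fixed dimension, a transformation that is regular in the parameter, and an estimator that is linear up to $O(n^{-1}\log n)$, with a smooth influence function; the assumptions include exponential tails. The result covers the least squares residuals of a normal linear model with an intercept and leverages $O(1/n)$. It also covers the $k$-spacings process, uniformly in $k$. No coupling has a better rate, and an influence function with a jump can make it impossible to improve on $n^{-1/4}$.
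\end{abstract}

\maketitle

\section{Introduction}

Let $Z_1,\dots,Z_n$ be independent observations with values in a standard Borel space. Let $T(z,\theta)\in(0,1)$ be a measurable function of an observation and of a parameter $\theta\in\RR^d$. We place the true parameter at $0$ and suppose that each $T(Z_i,0)$ is uniform on $(0,1)$. For an estimator $\hat\theta$, the residual empirical process is
\begin{equation*}
\beta_n(t)=n^{1/2}\Big\{\frac1n\#\{i\le n:\ T(Z_i,\hat\theta)\le t\}-t\Big\},\qquad 0\le t\le1 .
\end{equation*}
Its weak convergence is treated in general in \cite{VW}. Three cases have a long history.

\medskip
\noindent (i) If $T(z,\theta)=F_\theta(z)$ for a family of distribution functions, $\beta_n$ is Durbin's process for testing a composite hypothesis \cite{D73}. Strong approximations with estimated parameters go back to \cite{BCCR}.

\medskip
\noindent (ii) If $Z_i$ consists of a covariate and a response, and $T$ is the fitted conditional distribution function, $\beta_n$ is the empirical process of regression residuals (see \cite{Koul}, \cite{Loy}, \cite{Mam}).

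\medskip
\noindent (iii) Let $\nu-1$ independent uniform points cut $(0,1)$ into $\nu$ pieces. Let $D_1,\dots,D_N$, $N=[\nu/k]$, be the lengths of the successive disjoint groups of $k$ pieces, and let $H_k$ be the gamma distribution function of shape $k$. The $k$-spacings process
\begin{equation}\label{spac}
\beta_N^k(y)=N^{1/2}\Big\{\frac1N\#\{i\le N:\ \nu D_i\le y\}-H_k(y)\Big\},\qquad y\ge0,
\end{equation}
is, in law, the residual process of a gamma sample with estimated scale.

\medskip
When $\theta$ is known, Koml\'os, Major and Tusn\'ady \cite{KMT} approximate $\beta_n$ by a Brownian bridge at the rate $n^{-1/2}\log n$. When $\theta$ is estimated, about $n^{1/2}$ residuals cross any given level, and their number fluctuates by about $n^{1/4}$. The usual linearization discards this fluctuation and so makes an error of order at least $n^{-1/4}$. For spacings, Lo \cite{Lo} studied the exact size of this error and asked whether another method could reach the rate of \cite{KMT}.

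We answer this question for the general process $\beta_n$. Under the regularity and exponential moment conditions (C1)--(C3) and (D) of Section 2, the inequality of \cite{KMT} holds for $\beta_n$. Section 3 shows that the rate is optimal and that the smoothness of the influence function cannot be omitted. Section 4 checks the conditions for regression, principal component scores and spacings.

The main difficulty appears in case (ii). In (i) and (iii), estimation moves all observations by one increasing map, so that it acts as a random change of time. In regression each observation moves by its own amount and the order of the sample changes. We show that, after one common increasing map, the residuals still have the counting function of an exactly independent sample, up to $O(\log n)$. To this end we condition on the linear part of the estimator and reveal the observations in random order. The change of time that remains is removed on the Gaussian side.

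Several ingredients are classical. The expansion of a conditional law by tilting follows Diaconis and Freedman \cite{DF}; it is iterated along a conditioned walk in \cite{BC}. Coupling one coordinate at a time is Marton's method \cite{Mar}. Our use of Haar coefficients in the dyadic scheme follows \cite{Kol} and \cite{Rio}. Replacing an estimator by an independent copy is Durbin's device \cite{D61}.

\section{The Gaussian approximation}

We first recall what the usual method gives for spacings.

\begin{theorem}[Aly, Beirlant and Horv\'ath \cite{ABH}]
Let $k$ be fixed and $\nu=Nk$. On a suitable space there are centred Gaussian processes $W_N^k$ with covariance
\begin{equation}\label{shor}
H_k(y\wedge y')-H_k(y)H_k(y')-k^{-1}yy'H_k'(y)H_k'(y')
\end{equation}
such that $\sup_y|\beta_N^k(y)-W_N^k(y)|=O(N^{-1/4}(\log N)^{3/4})$ a.s.
\end{theorem}

The power $N^{-1/4}$ is exact for that construction (\cite{Lo}, \cite{BN}). For the \emph{quantile} process of $k$-spacings, $k$ fixed, the rate $N^{-1/2}\log N$ is known (\cite{ABH}, \cite{BN}). We know of no published approximation of the empirical process of regression residuals with a power better than $n^{-1/4}$.

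Let $P_i$ be the law of $Z_i$ and $P=n^{-1}\sum P_i$, with expectations $E_i$ and $E_P$. Let $F(y)=1/(1+e^{-y})$ and put
\[
G_\theta(t)=P(T(\cdot,\theta)\le t),\qquad U_\theta(z)=G_\theta(T(z,\theta)),\qquad R_\theta=F^{-1}(U_\theta).
\]
When $G_\theta$ is continuous, $U_\theta$ is uniform under $P$. Let $\ell(z)\in\RR^d$ be a given function, the influence function, and set
\[
f(u)=E_P(\ell\mid U_0=u),\qquad S=\sum_{i\le n}\ell(Z_i),\qquad \Delta_n=\min(n,|n\hat\theta-S|).
\]
All these objects may depend on $n$. We assume that, for some $A\ge2$, the following conditions hold for all $i$ and all $\theta,\theta'$ in $\Theta=\{|\theta|\le1/A\}$.

\medskip
\noindent (C1) $G_\theta$ has a positive density $p_\theta$ on $(0,1)$, and for some function $g$,
\[
\|p_\theta-1\|_{L^4}\le A|\theta|,\qquad \sup_t|G_\theta(t)-t-\theta\cdot g(t)|\le A|\theta|^2 .
\]

\noindent (C2) There is a function $\Lambda\ge1+|\ell|+|R_0|$ such that
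\[
|R_\theta-R_{\theta'}|\le\Lambda|\theta-\theta'|,\qquad E_ie^{\Lambda/A}\le2,\qquad E_i(\Lambda^3;R_\theta\in dy)\le Ae^{-|y|/A}dy .
\]

\noindent (C3) $E_i\ell=0$, and $f$ is locally absolutely continuous with $|f'(u)|\le A/(u(1-u))$. The non-zero eigenvalues of the covariance matrices, under $P$, of $f(U_0)$ and of $\ell-f(U_0)$ are at least $1/A$.

\medskip
For a fixed model with identically distributed observations, the condition on the eigenvalues always holds with $A$ large. Letting $\theta\to0$ in (C1) gives
\begin{equation}\label{g}
|g(t)|\le A,\qquad |g(t)-g(s)|\le A|t-s|^{3/4}.
\end{equation}

\begin{definition}
A \emph{Durbin process} for the model is a continuous centred Gaussian process with the covariance that $t\mapsto 1\{U_0\le t\}+g(t)\cdot\ell$ has under $P$.
\end{definition}

This is the usual Gaussian limit of $\beta_n$. For functions, $\|\cdot\|$ denotes the supremum norm. Our main result is the following.

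\begin{theorem}\label{main}
Assume (C1)--(C3) and $n\ge2$. On an extension of the probability space there is a Durbin process $W_n$ such that, for every estimator $\hat\theta$ and every $x\ge0$,
\[
\PP\Big(\|\beta_n-W_n\|>C\,\frac{\log n+x+\Delta_n}{\sqrt n}\Big)\le e^{-x},
\]
where $C$ depends only on $A$ and $d$.
\end{theorem}

The comparison with an independent sample reads as follows.

\begin{theorem}\label{sample}
Under the same assumptions, on an extension of the probability space there are independent uniform variables $Y_1,\dots,Y_n$ such that, for every $\hat\theta$ and $x\ge0$, with probability at least $1-e^{-x}$,
\[
\sup_t\big|\#\{i:U_{\hat\theta}(Z_i)\le t\}-\#\{i:Y_i\le t\}\big|\le C(\log n+x+\Delta_n).
\]
\end{theorem}

Smooth estimators satisfy (see Remark \ref{est})
\begin{equation}
\PP(\Delta_n>A(\log n+x))\le e^{-x},\qquad x\ge0. \tag{D}
\end{equation}

\begin{corollary}\label{cor}
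Under (C1)--(C3) and (D), for $n\ge2$,
\begin{equation}\label{kmt}
\PP\big(\|\beta_n-W_n\|>Cn^{-1/2}(\log n+x)\big)\le e^{-x},\qquad x\ge0 .
\end{equation}
If the conditions hold for all $n$ with the same $A$ and $d$, then $\|\beta_n-W_n\|=O(n^{-1/2}\log n)$ a.s.
\end{corollary}

The corollary follows from Theorem \ref{main} and the Borel--Cantelli lemma.

\bigskip
\noindent\textbf{Proof of Theorems \ref{main} and \ref{sample}.} The positive constants $C,c$, and those implied by $O(\cdot)$, depend only on $A$ and $d$. We write $X\preceq v(L)$ if
\[
\PP(X>Cv(L))\le Ce^{-L}\quad\text{for all }L\ge\log n .
\]
Our functions $v$ are combinations of $L$ and $\sqrt L$. The relation is therefore preserved by a maximum over $n^C$ variables that satisfy it with the same constants.

By (C3) we may write
\[
\ell=\Gamma\xi,\qquad \xi=(\varphi(U_0),\eta),
\]
where $\varphi(U_0)$ and $\eta$ are obtained by standardizing $f(U_0)$ and $\ell-f(U_0)$ on the subspaces that they span. Either block may be empty. The matrix $\Gamma$ is bounded, and
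\[
E_i\xi=0,\qquad E_P\,\xi\xi^{\top}=I,\qquad E_P(\eta\mid U_0)=0,\qquad |\varphi'(u)|\le \frac{C}{u(1-u)}.
\]
In particular $\varphi\circ F$ is Lipschitz and $|\xi|\le C\Lambda$. Fix $c_0>0$ with $2c_0|\xi|\le\Lambda/A$. Let $\Pi$ be the metric projection on $\Theta$, and put
\[
\gamma=\frac1{8A},\qquad \mu(t)=\int_0^t\varphi,\qquad N(\theta,t)=\#\{i:U_\theta(Z_i)\le t\}.
\]

\begin{lemma}\label{osc}
For $\theta\in\Theta$, $y\in\RR$ and $0<h\le1$,
\begin{equation}\label{cross}
E_i(\Lambda;\,|R_\theta-y|\le h\Lambda)\le Che^{-\gamma|y|}.
\end{equation}
For each fixed $K$, with constants that also depend on $K$,
\[
\sup\{|N(\theta,t)-N(\theta',t)|:\ \theta,\theta'\in\Theta,\ |\theta-\theta'|\le KL/n,\ 0\le t\le1\}\preceq L .
\]
\end{lemma}

\begin{proof}
Let $b=(1+|y|/4)/h$. The set $\{\Lambda>b\}$ contributes at most $Ce^{-b/(2A)}\le Che^{-\gamma|y|}$ to (\ref{cross}). If $1\le2^j\le b$, then by (C2) the set $\{2^j\le\Lambda<2^{j+1}\}$ contributes at most
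\[
4^{-j}E_i(\Lambda^3;|R_\theta-y|\le2^{j+1}h)\le C2^{-j}he^{-|y|/(2A)} .
\]
Summing gives (\ref{cross}).

Now let $h=(KL+1)/n$, which we may suppose to be at most $1$. Choose $\theta_0$ within $1/n$ of $\theta$ in a net of $\Theta$ with $O(n^d)$ points, and $j$ with $j/n\le t\le(j+1)/n$. An observation counted in only one of $N(\theta,t)$, $N(\theta',t)$ has $R_{\theta_0}$ within $h\Lambda$ of the interval $F^{-1}([j/n,(j+1)/n])$. By (\ref{cross}) this set has $P$-measure at most $Ch$. Chernoff's inequality and a union bound over $(\theta_0,j)$ finish the proof.
\end{proof}

The next two lemmas are proved in the Appendix. The vectors in them have dimension bounded in terms of $d$.

\begin{lemma}\label{llt}
There are constants $K_0$ and $c_1<1$ with the following property. Let $\xi_1,\dots,\xi_m$, $m\le n$, be independent centred vectors with $\EE e^{2c_0|\xi_i|}\le2$, and let $\Sigma$ be the average of their covariance matrices. Put $\sigma^2=K_0\log n$ and $M=\zeta+\sum\xi_i$, where $\zeta$ is an independent $N(0,\sigma^2I)$ vector. Let $h$ and $h_i$ be the densities of $M$ and $M-\xi_i$. If
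\[
(|s|+\sigma^2)/m+\|\Sigma-I\|+m^{-1/2}\le a\le c_1,
\]
then for all $i$ and $v$,
\begin{equation}\label{ratio}
\Big|\frac{h_i(s-v)}{h(s)}-1-\frac{s\cdot v}{m}\Big|\le Ca^2e^{c_0|v|}.
\end{equation}
\end{lemma}

\begin{lemma}\label{sums}
Let $X_0=0$ and let $(X_m)_{m\le n}$ be either

\noindent (a) a martingale with $\EE(e^{c|X_m-X_{m-1}|}\mid\text{past})\le C$, or

\noindent (b) the partial sums, in uniformly random order, of $n$ vectors of norm at most $C$ whose sum is zero.

\noindent Then $|X_m|\preceq\sqrt{mL}+L$ and, with new constants,
\[
\EE\exp\Big(c\sum_{m=1}^n\min(1,|X_m/m|^2)\Big)\le n^C .
\]
\end{lemma}

The following lemma is the centre of the proof.

\begin{lemma}\label{fund}
One can construct a random point $w\in\Theta$, independent uniform variables $Y_1,\dots,Y_n$, and a standard normal vector $V_2$ independent of $(Y_i)$, such that
\begin{gather}
n|w-\Pi(S/n)|+\Big|S-\Gamma\Big(\sum_i\varphi(Y_i),\sqrt n\,V_2\Big)\Big|\preceq L,\label{tot}\\
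\sup_t\big|N(w,t)-\#\{i:Y_i\le t\}\big|\preceq L .\label{count}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1. The totals.} Take $\zeta$ as in Lemma \ref{llt} and a uniform random permutation $\pi$, independent of each other and of the data. Put
\[
I_m=\{\pi(1),\dots,\pi(m)\},\qquad M_m=\zeta+\sum_{i\in I_m}\xi(Z_i),\qquad w=\Pi(\Gamma M_n/n).
\]
Write $M_m=(M_m^1,M_m^2)$ according to the two blocks of $\xi$. Note that $|\zeta|\preceq L$, that $n|w|^2\preceq L$, and that $M_n$ is independent of $\pi$.

By the \emph{reference walk} we mean $M'_m=M'_0+\sum_{j\le m}\varphi(Y_j)$, where the $Y_j$ are independent and uniform and $M'_0$ is an independent $N(0,\sigma^2I)$ vector. We shall construct it backwards from $M'_n$.

We use the following consequence of Zaitsev's theorem \cite{Z}. Consider at most $n$ independent centred vectors $X_j$ with $\EE e^{c|X_j|}\le C$ and $\operatorname{Cov}X_j\ge cI$. Their sum can be coupled with a centred Gaussian vector of the same covariance so that the distance between the two is $\preceq L$.

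This applies to $\sum\varphi(Y_j)$. It applies to $\sum\xi(Z_i)$ after grouping. Indeed, the matrices $E_i\xi\xi^\top-I$ are bounded and have sum zero. By Steinitz's lemma \cite{GS} they can be ordered so that all partial sums are bounded by a constant. Consecutive groups of a suitable bounded size then have covariance at least $I$. (If $n$ is smaller than that size, any coupling will do.)

We can thus draw a standard normal vector $(V_0,V_2)$ from a conditional law given $M_n$ alone, and then $M'_n$ from a conditional law given $V_0$ alone, so that
\begin{equation}\label{start}
|M_n^1-M'_n|+|M_n^2-\sqrt n\,V_2|\preceq L .
\end{equation}
The vector $M'_n$ has the required law and is independent of $V_2$.

\smallskip
\emph{Step 2. The coupling.} Let $\FF_m$ be generated by $M_n,M'_n,V_2$ and the pairs $(\pi(j),Z_{\pi(j)})$, $j>m$. These $\sigma$-fields increase as $m$ decreases. Given $\FF_m$, the observation $Z_{\pi(m)}$ has the law
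\[
Q_m(dz)=\frac1m\sum_{i\in I_m}\frac{h_i(M_m-\xi(z))}{h(M_m)}\,P_i(dz),
\]
where $h,h_i$ are the densities of Lemma \ref{llt} for the indices in $I_m$.

Suppose that $M'_m$ has been defined and is $\FF_m$-measurable. Let $Q'_m$ be the law of $Y_m$ in the reference walk, given this value of $M'_m$. The law of $U_w$ under $Q_m$ is continuous. Define $Y_m$ as the image of $U_w(Z_{\pi(m)})$ under the increasing map that carries this law to $Q'_m$, and put $M'_{m-1}=M'_m-\varphi(Y_m)$.

These are exactly the backward transitions of the reference walk. So, given $\FF_n$, the sequence $(Y_j)$ has its reference law given $M'_n$. Hence $(M'_0,Y_1,\dots,Y_n)$ has the reference law and is independent of $V_2$. Now (\ref{tot}) follows from (\ref{start}) and $|\zeta|+|M_0'|\preceq L$.

\smallskip
\emph{Step 3. Comparison of the transitions.} Put $\Sigma_m=m^{-1}\sum_{i\in I_m}E_i\xi\xi^\top$ and
\[
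D_m=M_m^1-M'_m,\qquad a_m=\frac{|M_m|+|M'_m|+\sigma^2}{m}+\|\Sigma_m-I\|+m^{-1/2}.
\]
Let $\tau$ be the largest $m$ with $a_m>c_1$. It is a stopping time for decreasing $m$. Apply Lemma \ref{sums}(a) to $M_m-M_0$, given $\pi$, and to $M'_m-M_0'$, and apply Lemma \ref{sums}(b) to $m(\Sigma_m-I)$. Since $\sum_m\min(1,u^2/m^2)\le2u$ for $u\ge0$, we get
\begin{equation}\label{tau}
\tau\preceq L,\qquad \sum_{m>\tau}a_m^2\preceq L .
\end{equation}

For $y\in\RR$ consider the vectors
\[
k_i(y)=e^{\gamma|y|}\Big(\frac{P_i(R_w\le y)-F(y)}{|w|},\ E_i(\xi;R_0\le y)-E_P(\xi;R_0\le y)\Big).
\]
Here $w$ is held fixed inside $P_i$, and $0/0=0$. These vectors have sum zero, because $U_w$ is uniform under $P$. They are bounded by (\ref{cross}) and (C2). Put
\[
b_m(y)=\Big|\frac1m\sum_{i\in I_m}k_i(y)\Big|,\qquad \delta_m=a_m^2+|w|^2+\int b_m(y)^2e^{-\gamma|y|/2}dy .
\]
Apply Lemma \ref{sums}(b) given $w$, with Jensen's inequality for the integral. Together with (\ref{tau}) this gives, with constants independent of $y$,
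\begin{equation}\label{delta}
\sum_mb_m(y)^2\preceq L,\qquad \sum_{m>\tau}\delta_m\preceq L .
\end{equation}

Let $m>\tau$ and insert (\ref{ratio}) in $Q_m$. The remainder in (\ref{ratio}), taken at $v=\xi$, has $P_i$-mean zero and $L^2(P_i)$-norm $O(a_m^2)$. By the Cauchy--Schwarz inequality on the tail beyond $y$, its integral over $\{R_w\le y\}$ is $O(a_m^2e^{-\gamma|y|})$. By (\ref{cross}), replacing $E_i(\xi;R_w\le y)$ by $E_i(\xi;R_0\le y)$ costs $O(|w|e^{-\gamma|y|})$. Finally, $E_P(\xi;R_0\le y)=(\mu(F(y)),0)$. Therefore
\[
Q_m(R_w\le y)=F(y)+\frac{M_m^1}{m}\cdot\mu(F(y))+O\big(e^{-\gamma|y|}(a_m^2+|w|^2+b_m(y)^2)\big).
\]
Neither $w$ nor $M_m^2$ appears at first order; this is what the random order achieves. In the same way,
\[
Q'_m((0,F(y)])=F(y)+\frac{M'_m}{m}\cdot\mu(F(y))+O(e^{-\gamma|y|}a_m^2).
\]

Let $X=R_w(Z_{\pi(m)})$ and $X'=F^{-1}(Y_m)$. Let $r_m(y)$ be the probability, given $\FF_m$, that exactly one of $X,X'$ is at most $y$. Since the coupling is increasing, $r_m(y)$ is the absolute difference of the two distribution functions. Thus
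\begin{equation}\label{r}
r_m(y)\le Ce^{-\gamma|y|}\big(|D_m|/m+a_m^2+|w|^2+b_m(y)^2\big),\qquad m>\tau .
\end{equation}

\smallskip
\emph{Step 4. Control of $D_m$.} We claim that
\begin{equation}\label{feed}
\sum_{m>\tau}|D_m|/m\preceq L .
\end{equation}
Let $m>\tau$ and $J_m=D_{m-1}-D_m=\varphi(Y_m)-\varphi(U_0(Z_{\pi(m)}))$. By (\ref{ratio}), the mean of $\xi$ under $Q_m$ is $\Sigma_mM_m/m+O(a_m^2)=M_m/m+O(a_m^2)$. Likewise the mean of $\varphi$ under $Q'_m$ is $M'_m/m+O(a_m^2)$. Hence
\begin{equation}\label{drift}
\EE(J_m\mid\FF_m)=-D_m/m+O(\delta_m).
\end{equation}
For $\epsilon>0$ we have the elementary inequality
\[
e^{\epsilon|X-X'|}-1\le\epsilon\int_{X\wedge X'}^{X\vee X'}e^{2\epsilon|y|}dy .
\]
With $\epsilon=\gamma/4$, (\ref{r}) shows that the left side has conditional mean at most $C(|D_m|/m+\delta_m)$. Moreover $|J_m|\le C|X-X'|+C|w|\Lambda(Z_{\pi(m)})$, and by (\ref{ratio}) the function $e^{\Lambda/(2A)}$ has bounded mean under $Q_m$. It follows that, for some $c_2>0$,
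\begin{equation}\label{var}
\EE(|J_m|^2e^{c_2|J_m|}\mid\FF_m)\le C(|D_m|/m+\delta_m).
\end{equation}

For $0<\epsilon\le\min(1,c_2)$ let $H(D)=\exp\sqrt{1+\epsilon^2|D|^2}$. Its Hessian has norm at most $2\epsilon^2H$, and $H(D+v)\le H(D)e^{\epsilon|v|}$. Use Taylor's formula, (\ref{drift}), (\ref{var}) and the inequality $u^2/\sqrt{1+u^2}\ge u-1$. With $C$ independent of $\epsilon$, they give
\[
\frac{\EE(H(D_{m-1})\mid\FF_m)}{H(D_m)}\le1-\frac{\epsilon|D_m|-1}{m}+C\epsilon^2\frac{|D_m|}{m}+C\delta_m .
\]
Fix $\epsilon$ with $C\epsilon\le1/2$, and recall that $\delta_m\ge1/m$. Then, for a larger $C$,
\[
H(D_m)\exp\sum_{j>m}\Big(\frac{\epsilon|D_j|}{2j}-C\delta_j\Big),\qquad m=n,n-1,\dots,
\]
stopped at $\tau$, is a positive supermartingale. Since $H\ge1$, Markov's inequality given $\FF_n$ shows that, with probability at least $1-e^{-L}$,
\[
\frac\epsilon2\sum_{m>\tau}\frac{|D_m|}{m}\le L+1+\epsilon|D_n|+C\sum_{m>\tau}\delta_m .
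\]
Now (\ref{start}) and (\ref{delta}) yield (\ref{feed}).

\smallskip
\emph{Step 5. Counting.} Fix $y$. Let $K(y)$ be the number of $m>\tau$ for which exactly one of $X,X'$ is at most $y$. By successive conditioning,
\[
\EE\exp\Big(K(y)-(e-1)\sum_{m>\tau}r_m(y)\Big)\le1 .
\]
So $K(y)\preceq L$ by (\ref{delta}), (\ref{r}) and (\ref{feed}). At $t=F(y)$ the two counts in (\ref{count}) differ by at most $K(y)+\tau\preceq L$. Take the maximum over $t=j/n$. Both counts are monotone, and the number of $Y_i$ in each $[j/n,(j+1)/n]$ is $\preceq L$. This proves (\ref{count}).
\end{proof}

We need the theorem of \cite{KMT} in a form that also controls the unbounded function $\varphi$. It is proved in the Appendix.

\begin{lemma}\label{hung}
An independent uniform sample $Y_1,\dots,Y_n$ can be coupled with a Brownian bridge $B$ so that
\[
\sup_t\big|\#\{i:Y_i\le t\}-nt-\sqrt nB(t)\big|+\Big|\sum_i\varphi(Y_i)-\sqrt n\int\varphi\,dB\Big|\preceq L .
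\]
\end{lemma}

We draw $B$ from its conditional law given the sample of Lemma \ref{fund}, so that $B$ is independent of $V_2$. Put
\[
V_1=\int\varphi\,dB,\qquad V=(V_1,V_2),\qquad \vartheta=\Pi(\Gamma V/\sqrt n).
\]
The process $B\circ G_\vartheta$ is typically at distance about $n^{-1/4}$ from $B$. It is much closer to another bridge.

\begin{lemma}\label{time}
There is a process $B^*$ such that $(B^*,V)$ has the law of $(B,V)$ and $\|B\circ G_\vartheta-B^*\|\preceq L/\sqrt n$.
\end{lemma}

\begin{proof}
Write $G=G_\vartheta$ and $p=p_\vartheta$. We first show that
\begin{equation}\label{det}
\|\sqrt p-1\|_{L^2}+\|(\varphi\circ G)\sqrt p-\varphi\|_{L^2}+\|\mu\circ G-\mu\|\le C|\vartheta| .
\end{equation}
Since $|\sqrt p-1|\le|p-1|$, (C1) bounds the first term and also $\|\varphi(\sqrt p-1)\|_{L^2}$. Next,
\[
|\varphi(G(t))-\varphi(t)|\le C\Big|\log\frac{G(t)}t\Big|+C\Big|\log\frac{1-G(t)}{1-t}\Big| .
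\]
By symmetry it suffices, for the second term, to prove $\int\log^2(G/t)\,p\,dt\le C|\vartheta|^2$. Hardy's inequality gives $\|G/t-1\|_{L^4}\le C|\vartheta|$, which settles the integral outside $E=\{G<t/2\}$. It also gives $|E|\le C|\vartheta|^4$, whence $\int_Ep\le C|\vartheta|^3$. By H\"older's inequality the integral over $E$ is at most
\[
\Big(\int_0^1\log^6u\,du\Big)^{1/3}\Big(\int_Ep\Big)^{2/3}\le C|\vartheta|^2 .
\]
The third term is bounded by writing
\[
\mu(G(t))-\mu(t)=\int_0^t\big\{((\varphi\circ G)\sqrt p-\varphi)\sqrt p+\varphi(\sqrt p-1)\big\}.
\]

The coordinates of $\varphi$ are centred and orthonormal, so $B-\mu\cdot V_1$ is independent of $V$. Take a copy $\tilde V$ of $V_1$ and a standard normal variable $\chi$, independent of each other and of everything else. Then
\[
\tilde B=B+\mu\cdot(\tilde V-V_1),\qquad \tilde\omega(t)=\tilde B(t)+t\chi
\]
are a Brownian bridge and a Wiener process, independent of $V$, and $\int\varphi\,d\tilde\omega=\tilde V$.

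Condition on $V$, so that $G$ is fixed. Then $\omega^\circ(t)=\int_0^tp^{-1/2}\,d(\tilde\omega\circ G)$ is a Wiener process. As this holds for every value of $V$, the process $\omega^\circ$ is independent of $V$. Define
\[
B^\circ(t)=\omega^\circ(t)-t\omega^\circ(1),\qquad V^\circ=\int\varphi\,d\omega^\circ,\qquad B^*=B^\circ+\mu\cdot(V_1-V^\circ).
\]
Then $(B^*,V)$ has the law of $(B,V)$, and
\[
B\circ G-B^*=(\tilde B\circ G-B^\circ)+(\mu\circ G-\mu)\cdot(V_1-\tilde V)-\mu\cdot(\tilde V-V^\circ).
\]
With $X(t)=\int_0^t(\sqrt p-1)\,d\omega^\circ$, we have
\begin{align*}
\tilde B(G(t))-B^\circ(t)&=X(t)-tX(1)-(G(t)-t)\chi,\\
\tilde V-V^\circ&=\int\big((\varphi\circ G)\sqrt p-\varphi\big)\,d\omega^\circ .
\end{align*}
By (\ref{det}), the reflection principle and Gaussian tail bounds, $\|B\circ G-B^*\|\le C|\vartheta|\sqrt L$ outside an event of probability $Ce^{-L}$. Finally, $|\vartheta|\preceq\sqrt{L/n}$.
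\end{proof}

\noindent\textbf{Proof of Theorems \ref{main} and \ref{sample}, concluded.} Put $W_n=B^*+g\cdot\Gamma V$. The pair $(B^*(t),V)$ has the covariances that $(1\{U_0\le t\},\xi)$ has under $P$. So $W_n$ is a Durbin process.

Let $\log n\le L\le cn$, with $c$ small. By Lemmas \ref{sums}--\ref{hung}, the following holds outside an event of probability $Ce^{-L}$. If $\Delta_n\le L$, then $\hat\theta$, $w$ and $\vartheta=\Gamma V/\sqrt n$ belong to $\Theta$, have norm $O(\sqrt{L/n})$, and are within $O(L/n)$ of one another. By Lemma \ref{osc} and (\ref{count}), outside another such event,
\begin{equation}\label{fin}
\sup_t|N(\hat\theta,t)-\#\{i:Y_i\le t\}|\le CL .
\end{equation}
Since $\sqrt n\beta_n(t)=N(\hat\theta,G_{\hat\theta}(t))-nt$, Lemma \ref{hung} and (C1) then give, uniformly in $t$,
\[
\beta_n(t)=B(G_{\hat\theta}(t))+g(t)\cdot\Gamma V+O(L/\sqrt n).
\]
Also $\|G_{\hat\theta}-G_\vartheta\|=O(L/n)$ by (C1), and the modulus of continuity of $B$ at $CL/n$ is $\preceq L/\sqrt n$. With Lemma \ref{time} we conclude that
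\[
\PP(\sqrt n\|\beta_n-W_n\|>CL,\ \Delta_n\le L)\le Ce^{-L}.
\]
This remains true for $L>cn$, because $\|\beta_n\|\le\sqrt n$ and $\|W_n\|\preceq\sqrt L$. In that range (\ref{fin}) is trivial. Now sum over $L=\log n+x+j$, where $j$ runs through the integers above a large constant $j_0$. The total exceptional probability is at most $e^{-x}$, and the choice $j=j_0+\lceil\Delta_n\rceil$ proves both theorems. \qed

\begin{conclusion}
Under (C1)--(C3) and (D), the rate $n^{-1/4}$ comes only from the linearization, and estimating the parameter does not change the order of the best Gaussian approximation. As in the bridge form of \cite{KMT}, nothing is asserted about the joint law of the $W_n$ for different $n$. Dependent observations and growing dimension are not treated here.
\end{conclusion}

\section{The lower bounds}

\begin{theorem}\label{low}
I. Suppose that (C1)--(C3) hold for all $n$ with the same $A$ and $d$. For any estimators, any couplings with Durbin processes $W_n$, and any $\epsilon>0$,
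\[
\PP\big(\|\beta_n-W_n\|\ge(\tfrac14-\epsilon)n^{-1/2}\log n\big)\to1 .
\]

II. In the normal location model there is an estimator that satisfies (C1)--(C3) and (D), except that $f$ is a step function, and for which, under any couplings,
\[
\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\PP(\|\beta_n-W_n\|>\epsilon n^{-1/4})=1 .
\]
\end{theorem}

\noindent\textbf{Proof of Part I.} We use the classical comparison of short increments. Let $h=(\log n)/(2n)$. Since a distribution function is monotone,
\[
\beta_n(t+h)-\beta_n(t)\ge-\tfrac12n^{-1/2}\log n\quad\text{for all }t.
\]
The smallest of the increments of a Brownian bridge over the intervals $[jh,(j+1)h]$ is
\[
-(1+o_P(1))\sqrt{2h\log(1/h)}=-(1+o_P(1))n^{-1/2}\log n .
\]
By (\ref{g}) the same is true of $W_n$. The two increments differ by at most $2\|\beta_n-W_n\|$. \qed

\medskip
\noindent\textbf{Proof of Part II.} Let $\Phi$ be the normal distribution function and $T(z,\theta)=\Phi(z-\theta)$. Let $\frac12+v$ be the proportion of positive observations. Take $\hat\theta=\Phi^{-1}(\frac12+v)$, and $\hat\theta=0$ if $|v|=\frac12$. Then $\ell(z)=\operatorname{sign}(z)/(2\Phi'(0))$ and $\Delta_n\le Cnv^2$, which gives (D). Since $U_\theta=U_0$ and $p_\theta(\Phi(z))=e^{-\theta z-\theta^2/2}$, (C1) and (C2) hold.

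Here $g(\frac12)=\Phi'(0)$, so $1\{U_0\le\frac12\}+g(\frac12)\ell$ is constant and $W_n(\frac12)=0$. Given $v>0$, the variable $\sqrt n\beta_n(\frac12)+nv$ is binomial with parameters $n(\frac12+v)$ and $2v$. The case $v<0$ is symmetric. Hence $n^{1/4}\beta_n(\frac12)$ converges in law to $|\chi_1/2|^{1/2}\chi_2$, with $\chi_1,\chi_2$ independent standard normal. This limit has no atom at $0$. \qed

\section{The regression and spacings processes}

\begin{remark}\label{est}
Condition (D) holds, by Taylor's formula and Bernstein's inequality, when $\hat\theta$ is a fixed $C^2$ function, vanishing at $0$, of averages of centred variables with a uniformly bounded exponential moment. It also holds for the root nearest to $0$ of $\sum\Psi(Z_i,\theta)=0$, provided that $\Psi(\cdot,0)=\ell$, that $E_P\partial_\theta\Psi(\cdot,0)=-I$, and that the first two derivatives of $\Psi$ are bounded by $\Lambda$ on $\Theta$. Indeed, for $\log n\le L\le cn$, outside an event of probability $Ce^{-L}$, the map $\theta\mapsto\theta+n^{-1}\sum\Psi(Z_i,\theta)$ has derivative $O(\sqrt{L/n}+|\theta|)$ and takes the value $S/n=O(\sqrt{L/n})$ at $0$. It is therefore a contraction of a small fixed ball, and its fixed point is $S/n+O(L/n)$.
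\end{remark}

Consider independent real responses $y_i$ with continuous distribution functions $F_{i,\theta}$, strictly increasing on a support that does not depend on $\theta$. Take $Z_i=(i,y_i)$ and $T(Z_i,\theta)=F_{i,\theta}(y_i)$, and put
\[
q_i(y,\theta)=F^{-1}\circ F_{i,0}\circ F_{i,\theta}^{-1}\circ F(y).
\]

\begin{lemma}\label{cond}
Suppose that $|\ell|\le K(1+|R_0|)$, that the $q_i$ are $C^2$, and that for $|\theta|\le1/K$,
\[
|\partial_\theta q_i|+|\partial^2_\theta q_i|\le K(1+|y|),\qquad|\partial_\theta\partial_yq_i|\le K .
\]
Then (C1) and (C2) hold with $A$ depending only on $K$ and $d$.
\end{lemma}

\begin{proof}
Take $\theta$ in a small ball, so that $\frac12\le\partial_yq_i\le2$. At $t=F(y)$ the distribution function of $T(Z_i,\theta)$ is $F(q_i(y,\theta))$, whose second derivatives in $\theta$ are bounded. Its density $F'(q_i)\partial_yq_i/F'(y)$ has logarithm $O(|\theta|(1+|y|))$, and so is within $O(|\theta|)$ of $1$ in $L^4$. Averaging over $i$ gives (C1).

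For the $i$th observation, $U_\theta=n^{-1}\sum_jF(s_j)$, where $s_j=q_j(q_i^{-1}(R_0,\theta),\theta)$. On a small ball,
\[
|\partial_\theta s_j|\le C(1+|R_0|),\qquad \partial s_j/\partial R_0\ge\tfrac14,\qquad |s_j-R_0|\le\tfrac12(1+|R_0|).
\]
The variable $R_\theta$ lies between the extreme $s_j$, and $dR_\theta=\sum_j\alpha_j\,ds_j$ with
\[
\alpha_j=\frac{F(s_j)(1-F(s_j))}{nU_\theta(1-U_\theta)}.
\]
By concavity, $\sum\alpha_j\le1$. Either all $s_j\ge-\frac12$ or all $s_j\le\frac12$, so $\sum\alpha_j\ge F(-\frac12)$. Thus $|\partial_\theta R_\theta|\le C(1+|R_0|)$. Moreover $R_\theta$ is an increasing function of the logistic variable $R_0$, with derivative bounded below, and $1+|R_\theta|$ is comparable to $1+|R_0|$. This gives (C2) with $\Lambda=C(1+|R_0|)$.
\end{proof}

\begin{theorem}\label{appl}
Inequality (\ref{kmt}) holds in each of the following cases.

\smallskip
\noindent I. The linear model. Let $y_i=x_i\cdot b+e^s\varepsilon_i$ and $\theta=(b,s)$, with a deterministic design whose first coordinate is $1$ and which satisfies $n^{-1}\sum x_ix_i^\top=I$ and $|x_i|^2\le K$. Let the errors be independent with distribution function $F\circ J$, where $J$ is $C^2$, $J'>0$ and $(1+|v|)|J''(v)|\le KJ'(v)$. Let $\hat\theta$ satisfy (D) with
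\[
\ell(Z_i)=(x_i\psi_1(\varepsilon_i),\psi_2(\varepsilon_i)),
\]
where the $\psi_j$ are centred $C^1$ functions with $|\psi_j'|\le KJ'$. The constant depends on the design only through $K$ and $d$.

\smallskip
\noindent II. Principal component scores. The $Z_i$ have a fixed nonsingular multivariate normal law, and $T(Z_i,\hat\theta)$ is $\Phi$ of the standardized score of $Z_i$ on a sample principal axis. The corresponding population eigenvalue is simple, and the axis is oriented like the population axis.

\smallskip
\noindent III. Spacings. For all $\nu,k$ with $N\ge2$, the process (\ref{spac}) satisfies (\ref{kmt}) with $n=N$, a Gaussian process of covariance (\ref{shor}), and an absolute constant.
\end{theorem}

Any design of full rank with an intercept and leverages at most $K/n$ takes the form of Part I after a linear change of coordinates. The condition on $J$ holds for the normal, logistic and Student laws. For normal errors, $J'(v)$ is comparable to $1+|v|$. So least squares, with the mean squared residual as variance estimator, is covered by Remark \ref{est}, with $\psi_1(v)=v$ and $\psi_2(v)=(v^2-1)/2$.

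\medskip
\noindent\textbf{Proof of Part I.} The condition on $J$ makes $J'(v')/J'(v)$ bounded above and below for $|v'-v|\le(1+|v|)/2$. Hence $(1+|v|)J'(v)\le C(1+|J(v)|)$. With $v=J^{-1}(y)$ and $v'=e^sv+x_i\cdot b$, we have
\[
q_i=J(v'),\qquad \partial_yq_i=e^sJ'(v')/J'(v).
\]
The first two derivatives of $v'$ in $\theta$ are $O(1+|v|)$. So the bounds of Lemma \ref{cond} hold. Since $n^{-1}\sum x_i=(1,0,\dots,0)$, the non-zero coordinates of $f(U_0)$ are $\psi_1(\varepsilon)$ and $\psi_2(\varepsilon)$, which are Lipschitz functions of $R_0=J(\varepsilon)$. The two covariance matrices in (C3) do not depend on the design. Thus (C3) holds. \qed

\medskip
\noindent\textbf{Proof of Part II.} Let $\theta$ be the deviation of the mean and covariance from their true values, and let $z$ be the standardized observation. Near $\theta=0$,
\[
T(z,\theta)=\Phi\big(e^{s(\theta)}z\cdot v(\theta)+u(\theta)\big),
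\]
with $s,u,v$ smooth, $s(0)=u(0)=0$ and $|v|=1$. So $G_\theta$ comes from the normal location and scale family, and (C1) holds as in Part I. Next, $U_\theta=\Phi(z\cdot v(\theta))$ and $\ell$ is quadratic in $z$. Take $\Lambda=C(1+|z|^2)$. The conditional mean of $\Lambda^3$ given $z\cdot v(\theta)=r$ is $O(1+r^6)$, and (C2) follows. Finally $f$ is a quadratic polynomial in $\Phi^{-1}$, which gives (C3), and Remark \ref{est} gives (D). \qed

\medskip
\noindent\textbf{Proof of Part III.} Let $Z_1,\dots,Z_N$ be independent with law $H_k$. Let $Z_0$ be an independent gamma variable of shape $r=\nu-Nk$, with $Z_0=0$ if $r=0$. Then $(D_i)$ has the law of $(Z_i/\sum_{j=0}^NZ_j)$. Thus $\beta_N^k$ has the law of $\beta_N\circ H_k$ for
\[
T(z,\theta)=H_k\Big(\frac{z}{1+\theta/\sqrt k}\Big),\qquad 1+\frac{\hat\theta}{\sqrt k}=\frac1\nu\sum_{j=0}^NZ_j,\qquad \ell(z)=\frac{z-k}{\sqrt k}.
\]
Here $U_\theta=U_0$ and $\EE e^{\pm\ell/2}\le e^{1/4}$. Moreover
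\[
p_\theta(H_k(z))=\exp\big\{-\theta\ell(z)+k\log(1+\theta/\sqrt k)-\theta\sqrt k\big\}.
\]
For $|\theta|\le1/10$, the first two derivatives of $p_\theta$ in $\theta$ are bounded in $L^4$, uniformly in $k$. This gives (C1), with
\[
g(H_k(y))=k^{-1/2}yH_k'(y)=-\EE(\ell(Z_1);Z_1\le y),
\]
and hence the covariance (\ref{shor}).

The function $f$ is the quantile function of a log-concave law of variance one. So $1/f'$ is concave, with supremum at least $12^{-1/2}$, and $f'(u)\le\sqrt{12}/\min(u,1-u)$. This proves (C3), and (C2) with $\Lambda=C(1+|R_0|)$. Finally,
\[
N\hat\theta=\frac{Nk}\nu\Big(S+\frac{Z_0-r}{\sqrt k}\Big),\qquad\text{so}\qquad \Delta_N\le\frac{|S|}N+\frac{|Z_0-r|}{\sqrt k},
\]
and (D) holds with an absolute constant. The Gaussian process is attached to the original spacings by drawing it from its conditional law given $(D_i)$. \qed

\section*{Appendix. Proofs of Lemmas \ref{llt}, \ref{sums} and \ref{hung}}

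\noindent\textbf{a) Proof of Lemma \ref{llt}.} Let $q$ be the dimension and $\kappa_i(\lambda)=\log\EE e^{\lambda\cdot\xi_i}$. On a fixed complex ball the $\kappa_i$ are analytic with bounded third derivatives. The function $m^{-1}(\sum\kappa_i(\lambda)+\sigma^2|\lambda|^2/2)$ has gradient $0$ at $0$ and Hessian $I+O(a+|\lambda|)$. So, if $c_1$ is small, its gradient equals $s/m$ at a real point $\lambda=s/m+O(a^2)$.

Tilt $\zeta$ and all the $\xi_i$ exponentially by $\lambda$, and mark the tilted densities with a superscript. Then
\[
\frac{h_i(s-v)}{h(s)}=e^{\lambda\cdot v-\kappa_i(\lambda)}\rho(v),\qquad \rho(v)=\frac{h_i^\lambda(s-v)}{h^\lambda(s)} .
\]
Under the tilted law, $M$ has mean $s$ and $M-\xi_i$ has mean $s-v_0$, where $v_0=\nabla\kappa_i(\lambda)$ is bounded. Each of the two has a covariance matrix $\Sigma'=m(I+O(a))$. For $|t|\le t_0$, a small constant, its centred characteristic function is
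\[
e^{-t^\top\Sigma't/2}+O(m|t|^3e^{-m|t|^2/4}).
\]
For $|t|>t_0$ the modulus of this function is at most $e^{-\sigma^2|t|^2/2}$. Choose $K_0$ so that
\[
\int_{|t|>t_0}(1+|t|^2)e^{-\sigma^2|t|^2/2}dt\le n^{-q-1}.
\]
Fourier inversion now gives
\[
h^\lambda(s)\ge cm^{-q/2},\qquad |\nabla h_i^\lambda(s-v_0)|+\|\nabla^2h_i^\lambda\|\le Cm^{-q/2-1}.
\]
In the gradient, the Gaussian term drops out because it is even. Hence $\rho(v)=\rho(v_0)+O((1+|v|^2)/m)$. The tilted mean of $\rho(\xi_i)$ is $1$, so $\rho(v_0)=1+O(1/m)$. Since $1/m\le a^2$, $\kappa_i(\lambda)=O(a^2)$ and $|\lambda|\le c_0/2$, expanding the exponential gives (\ref{ratio}). \qed

\medskip
\noindent\textbf{b) Proof of Lemma \ref{sums}.} In case (a), the first bound is Bernstein's inequality for martingales. Put
\[
O_j=\max_{2^j\le m<2^{j+1},\ m\le n}|X_m-X_{2^j-1}|,\qquad \Xi_j=\min(2^{-j}O_j^2,O_j),\qquad \Xi=\sum_j\Xi_j .
\]
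The maximal form of the same inequality gives $\PP(\Xi_j>u\mid\text{past})\le Ce^{-cu}$. There are $O(\log n)$ blocks, so $\EE e^{c\Xi}\le n^C$. For $m$ in the $j$th block,
\[
|X_m|\le\sum_{i\le j}(2^i\Xi_i)^{1/2}+\Xi .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_m\min(1,|X_m/m|^2)\le C\sum_j\sum_{i\le j}2^{(i-j)/2}\Xi_i+2\sum_m\min(1,\Xi^2/m^2)\le C\Xi .
\]

In case (b), $nX_m/(n-m)$, $m\le n/2$, is a martingale with bounded increments whose norm dominates $|X_m|$. So (a) applies to these $m$. For $m>n/2$, $-X_m$ is the sum of the first $n-m$ terms in the reversed order, and $n-m<m$. The same bounds therefore hold for these $m$, and the Cauchy--Schwarz inequality combines the two ranges. \qed

\medskip
\noindent\textbf{c) Proof of Lemma \ref{hung}.} For a dyadic interval $I$ with halves $I^-,I^+$, let $\chi_I=|I|^{-1/2}\int(1_{I^-}-1_{I^+})\,dB$. These variables are independent and standard normal. Start from $N_{[0,1]}=n$. Let $N_{I^-}$ be the quantile transform of $\chi_I$ to the binomial law with parameters $(N_I,\frac12)$, and let $N_{I^+}=N_I-N_{I^-}$. Stop at the first level where $|I|\le1/n$. Place $N_I$ independent uniform points in each final cell and label all points at random. This gives an independent uniform sample.

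Tusn\'ady's lemma \cite{BM} states that
\[
|N_{I^-}-N_{I^+}|\le2+\sqrt{N_I}\,|\chi_I|,\qquad |N_{I^-}-N_{I^+}-\sqrt{N_I}\,\chi_I|\le2+\chi_I^2/4 .
\]
Put $d_I=\sqrt{N_I}-\sqrt{n|I|}$ and $e_I=N_{I^-}-N_{I^+}-\sqrt{n|I|}\,\chi_I$. Taken level by level, the $e_I$ are martingale differences. By the second inequality,
\[
\EE(e^{se_I}\mid\text{past})\le\exp\{Cs^2(1+d_I^2)\},\qquad |s|\le c .
\]
By the first, $|d_{I^\pm}|\le2^{-1/2}|d_I|+2+|\chi_I|$, so that
\[
d_I^2\le C\sum_{K\supsetneq I}(|I|/|K|)^{1/2}(1+\chi_K^2).
\]

Let $(c_I)$ be numbers such that $\sum c_I^2\le C$ on each level. Then
\[
\sum_Ic_I^2(1+d_I^2)\le C\log n+\sum_Ku_K\chi_K^2,
\]
with deterministic weights such that $0\le u_K\le C$ and $\sum u_K\le C\log n$. The right side is $\preceq L$. The exponential supermartingale, with a small fixed $s$ of either sign, now gives $|\sum c_Ie_I|\preceq L$.

For $\phi\in L^2$ let $\bar\phi$ be its conditional expectation given the final cells. Let $c_I$ be half the difference of its averages over $I^-$ and $I^+$. Then
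\[
\sum_i\bar\phi(Y_i)-n\int\phi-\sqrt n\int\bar\phi\,dB=\sum_Ic_Ie_I .
\]
If $\phi=1_{[0,t]}$ with $t$ an endpoint of a final cell, at most one $c_I$ on each level is non-zero. Within a final cell, both the count and the oscillation of $\sqrt nB$ are $\preceq L$. This proves the first bound of the lemma.

Now let $\phi$ be a coordinate of $\varphi$, and let $I$ be the $j$th interval of its level, counted from the nearer end of $[0,1]$. Write $\phi_I$ for the average of $\phi$ over $I$. The bound $|\phi'(u)|\le C/(u(1-u))$ gives
\[
|I|^{-1}\int_Ie^{cj|\phi-\phi_I|}\le C .
\]
Hence $|c_I|\le C/j$, and again $|\sum c_Ie_I|\preceq L$. The same bound shows that $\psi=\phi-\bar\phi$ satisfies $\int\psi^2e^{c|\psi|}\le C/n$. Since $\int\psi=0$, Bernstein's inequality gives $|\sum\psi(Y_i)|\preceq L$. The Gaussian variable $\sqrt n\int\psi\,dB$ has bounded variance. This proves the second bound. \qed

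\end{document}
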